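# Fast QR iterations with multiplicative backward error for factored unitary plus low rank matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The QR iteration of Bevilacqua, Del Corso and Gemignani for an $n\times n$ unitary plus rank $k$ matrix costs $O(nk)$ operations per step and is normwise backward stable. We give a QR iteration with a multiplicative backward error. Let $A=U_1\Sigma U_2$ be nonsingular and given by its singular values $\sigma_j$ and by $O(k)$ chains of rotations. In the standard floating point model, every iterate is unitarily similar to $(I+E)A(I+F)$, with bounds on $E$ and $F$ that are linear in the unit roundoff and independent of $\Sigma$. For input $U+XY^H$, with $U$ given by $O(k)$ chains and $Y^HY=I$, we obtain separate relative backward errors in $U$, $X$ and $Y$. The expected amortized cost of a step is $O(nk+mk^3)$. Here $m\le n$, and $m$ is at most $1+\sum_j|\log_2\sigma_j|$ for the first input and $k\log_2(2+\|X\|_F)$ for the second. The shifts are arbitrary, and the number of steps needed for convergence is not estimated.

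## 1 Introduction

Matrices $A=U+XY^H$, with $U$ unitary of order $n$ and $X,Y\in\mathbb C^{n\times k}$, occur as linearizations of scalar and matrix polynomials and as truncations of unitary operators. In these problems $U$ is usually diagonal, block Hessenberg or block CMV with blocks of order $k$. It is then a product of $O(k)$ chains of plane rotations, and the QR iteration can be run on $O(nk)$ parameters.

Backward stable iterations of this kind were obtained for companion matrices in [1] and for block companion pencils in [3]. Bevilacqua, Del Corso and Gemignani [5, 6] treated the general case by embedding $A$ in a matrix $\hat A$ of order $N=n+k$. Their main theorem says that a QR step costs $O(nk)$ operations and is an exact unitary similarity of $\hat A+\Delta$, where
$$\|\Delta\|=O(N^2u)\,\|\hat A\|\tag{1}$$
and $u$ is the unit roundoff. They deflate when a sine falls below $uK$, where $1/K$ is the product of the singular values of the low rank factor.

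A bound like (1) guarantees no digit of an eigenvalue smaller than $u\|A\|$. For $\|A\|\ge1/u$ it allows a perturbation as large as $U$ itself. Sharper results are known for rank one: separate backward errors in the two summands are obtained in [2] for companion matrices and in [18] for Hermitian plus rank one matrices. Their consequences for root finding are studied in [17]. The recent analysis [14] concerns unitary matrices, and the dense solvers with proved convergence in [4, 7] have normwise error bounds. We know of no fast QR iteration for unitary plus rank $k$ matrices, $k>1$, with either of the error bounds below.

Let $s$ be the number of QR steps and put
$$\delta=c\,k^c\,n(n+s)\,u,\tag{2}$$
where $c$ is a constant. Assume $\delta\le1$ and that there is no overflow or underflow. We prove the following.

1. Let $A=U_1\Sigma U_2$ be nonsingular and unitary plus rank $k$, with $\Sigma$ positive diagonal and $U_1,U_2$ given by $O(k)$ chains. Every iterate is exactly unitary plus rank $k$ and is unitarily similar to $(I+E)A(I+F)$ with $\|E\|,\|F\|\le\delta$. On convergence, the computed eigenvalues are those of $(I+E')A$ with $\|E'\|\le\delta$ (Theorem 4).
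2. Let $A=U+XY^H$, with $U$ given by $O(k)$ chains and $Y^HY=I$. On convergence, the computed eigenvalues are those of $\tilde U+\tilde X\tilde Y^H$, where each of the three matrices has relative error at most $\delta$, however large $X$ is (Theorem 5).
3. The deflation threshold is $u$. The Hessenberg reduction and the $s$ steps take $O((n+s)(nk+mk^3))$ expected operations, with $m$ as in the abstract.

Both error bounds imply a normwise bound $O(\delta)\|A\|$. All arithmetic is in working precision, and random choices affect only the running time. The cost has the same order as in [5] when $mk^2=O(n)$, in particular for fixed $k$ and arbitrary singular values. Outside this range our cost bound is larger. As in [5], convergence of a shift strategy is not proved.

The analysis in [2] relies on keeping a product of sines to high relative accuracy. For rank $k$ that scalar becomes a product of $n$ matrices of order $k$, and all its singular values must be protected. We do this by keeping the partial products graded, in the spirit of [19]. Ordinary turnovers are then accurate enough at most positions, and a counting argument bounds the work at the others.

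Section 2 collects the perturbation and rounding lemmas. Section 3 introduces the representation, and Section 4 describes the algorithm and its cost. The error bounds are proved in Section 5, and Section 6 lists open questions.

## 2 Preliminaries

We use the spectral norm and the standard model of floating point arithmetic [16], without overflow or underflow. We assume that exponents can be read and that rounded Gaussian samples are available. Throughout, $1\le k\le n$. The letter $p$ denotes a bound polynomial in $k$, and $\varepsilon$ denotes a bound $pu$. Both may change between occurrences, and neither depends on $n$ or on the data. The constant in (2) is taken so large that all these $\varepsilon$ are small.

Two standard facts [16] are used for matrices of order $O(k)$. A computed product $ZZ'$ has error at most $\varepsilon|Z||Z'|$ entrywise. If $\|Z^{\pm1}\|\le p$, then $Z^{-1}$ and the Cholesky factor of $Z^HZ$ are computed with error $\varepsilon$, and $\det Z$ with relative error $\varepsilon$, in $O(k^3)$ operations.

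A *rotation* is a unitary matrix that differs from the identity only in a $2\times2$ principal submatrix. We write $G_i$ for one acting on coordinates $i,i+1$. Stored rotations are renormalized, so each stands for an exact rotation within distance $O(u)$. A *descending chain* is a product $G_1\cdots G_{n-1}$, and an *ascending chain* is a product $G_{n-1}\cdots G_1$.

A *turnover* refactors a product of three rotations on three coordinates. It moves $G_i$ from the right to the left of a descending chain, where it emerges with index $i+1$; for $i=n-1$ the rotation is fused into the chain instead. For an ascending chain the new index is $i-1$, with fusion for $i=1$. Turnovers and fusions have error $O(u)$ [2, Section 5.1].

**Lemma 1.** *Let $W=\begin{bmatrix}M&B\\C&R\end{bmatrix}$ and $\tilde W=\begin{bmatrix}\tilde M&\tilde B\\\tilde C&\tilde R\end{bmatrix}$ be unitary, with $M$ nonsingular. Suppose that $\|\tilde W-W\|\le\eta$ and $\tilde M=M(I+F)$, where $\|F\|\le\eta\le1/100$. Then $\tilde R=(I+E_1)R(I+E_2)$ with $\|E_1\|,\|E_2\|=O(\eta)$.*

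*Proof.* The matrix $W'=\tilde W((I+F)^{-1}\oplus I)$ equals $W+O(\eta)$ and has first block row $[M\ \tilde B]$. Put
$$\begin{bmatrix}Y\\Z\end{bmatrix}=[M\ B]^H(\tilde B-B),\qquad V=\begin{bmatrix}I&Y\\0&I+Z\end{bmatrix}.$$
Since $[M\ B]$ has orthonormal rows, $WV$ also has first block row $[M\ \tilde B]$. Hence $W'=LWV$, where $L=I+O(\eta)$ has first block row $[I\ 0]$. The Schur complement of the leading block is $R^{-H}$ in $W$, and it is $\tilde R^{-H}$ in both $\tilde W$ and $W'$. Therefore $\tilde R^{-H}=L_{22}R^{-H}(I+Z)$. ∎

**Lemma 2.** *Let $D_1,D_2$ be positive diagonal matrices with nonincreasing entries, both scalar on each of $q$ diagonal blocks. If $\|F\|\le\eta\le1/4$, then $D_1(I+F)D_2=(I+E_1)D_1D_2(I+E_2)$ with $\|E_1\|,\|E_2\|=O(q\eta)$.*

*Proof.* All Schur complements of $I+F$ are $I+O(\eta)$. So in the block LU factorization $I+F=(I+L)(I+V)$, every block of $L$ and $V$ is $O(\eta)$. Take $E_1=D_1LD_1^{-1}$ and $E_2=D_2^{-1}VD_2$. By monotonicity, neither scaling enlarges a block. ∎

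**Definition 1.** A *scale* is a matrix $\alpha=\operatorname{diag}(\alpha_1,\dots,\alpha_k)$ with $\alpha_1\ge\dots\ge\alpha_k>0$. For scales $\alpha,\beta$ and a matrix $Z$ with leading $k\times k$ block $Z_{11}$, the *graded norm* is
$$\|Z\|_{\alpha,\beta}=\max\{\|Z\|,\ \|\alpha^{-1}Z_{11}\beta\|\}.$$

Three properties are used repeatedly.

* **(P1)** If $T$ is upper triangular and $L$ is lower triangular, then $\|\alpha^{-1}T\alpha\|\le\sqrt k\|T\|$ and $\|\alpha L\alpha^{-1}\|\le\sqrt k\|L\|$, because no entry grows.
* **(P2)** If the zero patterns give $(ZZ')_{11}=Z_{11}Z'_{11}$, then $\|ZZ'\|_{\alpha,\gamma}\le\|Z\|_{\alpha,\beta}\|Z'\|_{\beta,\gamma}$. The rounding error of the product has graded norm at most $\varepsilon$ times this bound.
* **(P3)** Suppose we have approximations of $Z$ and of $\alpha^{-1}Z_{11}\beta$, both with error $\varepsilon$. Take entry $(a,b)$ of $Z_{11}$ from the second if $\alpha_a<\beta_b$, and all other entries from the first. The result approximates $Z$ with error $\varepsilon$ in $\|\cdot\|_{\alpha,\beta}$.

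Write $\operatorname{qf}Z$ for the unitary factor in the QR factorization of $Z$ whose triangular factor has positive diagonal.

**Lemma 3.** *Let $Z$ be square of order $O(k)$, with $\|Z\|_{\alpha,\beta}\le p$ and $\|Z^{-1}\|\le p$. In the norm $\|\cdot\|_{\alpha,\beta}$, the matrix $\operatorname{qf}Z$ is bounded by $p$, changes by $\varepsilon$ when $Z$ changes by $\varepsilon$, and can be computed with error $\varepsilon$ in $O(k^3)$ operations. If $Z$ has order $k$ and $\|Z^{\pm1}\|_{\alpha,\alpha}\le p$, the same holds for $Z^{-1}$ and $(\operatorname{qf}Z)^H$ in the norm $\|\cdot\|_{\alpha,\alpha}$.*

*Proof.* Let $T$ be the upper Cholesky factor of $Z^HZ$. The matrices $T^{\pm1}$ are bounded by $p$, and their perturbations and rounding errors by $\varepsilon$. All these matrices are upper triangular, so by (P1) the bounds also hold in $\|\cdot\|_{\beta,\beta}$. Now apply (P2) to $\operatorname{qf}Z=ZT^{-1}$. For the second assertion, invert both $Z$ and $\alpha^{-1}Z\alpha$, apply (P3), and use $(\operatorname{qf}Z)^H=TZ^{-1}$. ∎

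The next lemma turns a normwise accurate null vector into an exact null vector of a matrix that is close in the graded norm.

**Lemma 4.** *Let $V\in\mathbb C^{(k+2)\times k}$ have orthonormal columns and $\|V\|_{\alpha,\beta}\le p$. Let $x_0$ be a unit vector with $V^Hx_0=0$. Given $V$ with graded error $\varepsilon$ and $x_0$ with error $\varepsilon$, one can compute in $O(k^3)$ operations a vector $x$ such that $\|x-x_0\|\le\varepsilon$ and $\tilde V^Hx=0$ for some $\tilde V$ with $\|\tilde V-V\|_{\alpha,\beta}\le\varepsilon$.*

*Proof.* Set $w_{ab}=\min\{1,\alpha_a/\beta_b\}$ for $a,b\le k$, and $w_{ab}=1$ if $a>k$ or $b=k+1$. Then $|V_{ab}|\le pw_{ab}$, and this entry is known with error $\varepsilon w_{ab}$. The norms
$$|x|_b=\max_a w_{ab}|x_a|$$
are nondecreasing in $b$, and $|x|_{k+1}=\|x\|_\infty$. Let $V_b$ consist of the first $b$ columns of $V$. There is a polynomial bound $\rho\ge1$ with $\|V_b^Hx\|\le\rho|x|_b$ for all $x$ and $b$.

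The projection $x-V_b(V_b^Hx)$ is computed as
$$x^+=x-V_bV_b^Hx+e,\qquad |e_a|\le\varepsilon|x|_b+2u|x_a|.$$
Since $V_b^Hx^+=V_b^He$, we can fix $\tau$ of size $\varepsilon$ such that always
$$\|V_b^Hx^+\|\le\tfrac12\tau|x|_b.\tag{3}$$
Enlarge $\tau$ so that the given approximation $x$ of $x_0$ satisfies $\|V^Hx\|\le\tau|x|_{k+1}$.

For $b=k,\dots,1$, put $\xi=|x|_{b+1}$ and perform two operations:

1. If $|x|_b<4\tau\xi$, set to zero every entry of $x$ of modulus at most $16\rho\tau\xi$.
2. Replace $x$ by $x^+$.

We claim that stage $b$ ends with $\|V_b^Hx\|\le\tau|x|_b$. By induction it starts with $\|V_b^Hx\|\le\tau\xi$. If $|x|_b\ge4\tau\xi$, the correction $V_bV_b^Hx$ has norm at most $|x|_b/4$. Otherwise, after the first operation it has norm at most $4\rho\tau\xi$, which is less than a quarter of every surviving entry. In both cases the second operation gives $|x^+|_b\ge|x|_b/2$, with room for rounding in the comparisons. Then (3) proves the claim.

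Stage $b$ changes $x_a$ by at most $\varepsilon|x|_{b+1}+2u|x_a|$. So for every $j>b$ it changes $x$ by a relative amount $\varepsilon$ in $|\cdot|_j$, and it changes $V_j^Hx$ by at most $\varepsilon|x|_j$. Summing over the stages, the final vector satisfies $\|x-x_0\|\le\varepsilon$ and $|(V^Hx)_j|\le\varepsilon|x|_j$ for all $j$.

We finish as in the Oettli–Prager theorem [16]. For each $j$ choose $a$ with $w_{aj}|x_a|=|x|_j$. A change of at most $\varepsilon w_{aj}$ in $V_{aj}$ makes $(V^Hx)_j$ zero. ∎

The last lemma is a pivoted form of the rank one updating formulas of [15].

**Lemma 5.** *For $y\in\mathbb C^k$ and a scale $\alpha$, there are a scale $\gamma$ and a unitary $W$ of order $k+1$ whose last column is a positive multiple of $\begin{bmatrix}y\\1\end{bmatrix}$, such that $\|(\alpha^{-1}W_{11}\gamma)^{\pm1}\|\le2k$. Given $y$ with entrywise relative error $\varepsilon$, both are computed with entrywise relative error $\varepsilon$ in $O(k^2)$ operations.*

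*Proof.* Renumber the rows temporarily so that $\alpha_a|y_a|$ is nonincreasing, and put $t_b=1+\sum_{a\le b}|y_a|^2$. For $b\le k$, let column $b$ of $W$ be
$$\frac{t_{b-1}e_b-\bar y_b\,(y_1,\dots,y_{b-1},0,\dots,0,1)^T}{\sqrt{t_{b-1}t_b}}.$$
These columns are orthonormal and orthogonal to the prescribed last column. With $\gamma_b=\alpha_b\sqrt{t_b/t_{b-1}}$, the matrix $C=\alpha^{-1}W_{11}\gamma$ is unit upper triangular, and for $a<b$
$$C_{ab}=-\frac{y_a\bar y_b\alpha_b}{\alpha_at_{b-1}},\qquad (C^{-1})_{ab}=\frac{y_a\bar y_b\alpha_b}{\alpha_at_a}.$$
By the ordering, both have modulus at most $|y_a|^2/t_a\le1$, or at most $2$ if rounded values were sorted. Restore the row order and permute the first $k$ columns to sort $\gamma$. The only sums computed have nonnegative terms, which gives the stated accuracy. ∎

## 3 Representation

The iterates will have the form $QRS^{-1}$, where $Q$ is a descending chain and $R,S$ are upper triangular contractions. Each contraction is stored as a corner of a unitary matrix, as in the orthogonal embedding of time-varying systems [11].

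**Definition 2.** A *cascade* is a product $\mathcal W=W_1\cdots W_n$ on $\mathbb C^k\oplus\mathbb C^n$. The *section* $W_i$ acts on $\mathbb C^k$ and on coordinate $i$ of $\mathbb C^n$ as a unitary matrix
$$\begin{bmatrix}\Theta_i&b_i\\c_i&d_i\end{bmatrix},\qquad\Theta_i\in\mathbb C^{k\times k}.$$
The cascade *represents* the trailing $n\times n$ block $R$ of $\mathcal W$.

The matrix $R$ is an upper triangular contraction with diagonal entries $d_i$, and $I-R^HR$ has rank at most $k$. The singular values of $\Theta_i$ are $1,\dots,1,|d_i|$. Assume that all $d_i$ are nonzero.

We call the position between sections $i$ and $i+1$ *cut $i$*, for $0\le i\le n$, and attach to it
$$M_i=\Theta_{i+1}\cdots\Theta_n,\qquad H_i=M_iM_i^H,\qquad h_i=-\log_2|\det M_i|.$$
Thus $M_n=I$, the leading block of $\mathcal W$ is $M_0$, and $-\log_2|\det R|=h_0\ge\dots\ge h_n=0$. Let $\Lambda_i$ be the scale formed by the singular values of $M_i$.

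**Definition 3.** Let $H$ be positive definite, and let $\Lambda$ be the scale formed by the square roots of its eigenvalues. Then $H$ is *$\mu$-graded* if $\mu^{-2}\Lambda^2\preceq H\preceq\mu^2\Lambda^2$. Cut $i$ is $\mu$-graded if $H_i$ is, that is, if $\|(\Lambda_i^{-1}M_i)^{\pm1}\|\le\mu$.

By monotonicity of eigenvalues, for every scale $\gamma$,
$$\mu^{-2}\gamma^2\preceq H\preceq\mu^2\gamma^2\ \Longrightarrow\ \mu^{-1}\gamma\preceq\Lambda\preceq\mu\gamma\ \text{ and $H$ is $\mu^2$-graded}.\tag{4}$$

**Theorem 1.** *Let cuts $a<b$ be $p$-graded. Replace $Z=W_{a+1}\cdots W_b$ by a unitary $\tilde Z$ on the same coordinates with $\|\tilde Z-Z\|_{\Lambda_a,\Lambda_b}\le\varepsilon$. Then $M_j$ becomes $M_j(I+F)$ for every $j\le a$, and $R$ becomes $(I+E_1)R(I+E_2)$, with $\|F\|,\|E_1\|,\|E_2\|\le\varepsilon$.*

*Proof.* We have
$$F=M_a^{-1}(\tilde Z_{11}-Z_{11})M_b=(M_a^{-1}\Lambda_a)\,\Lambda_a^{-1}(\tilde Z_{11}-Z_{11})\Lambda_b\,(\Lambda_b^{-1}M_b),$$
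so $\|F\|\le\varepsilon$. Apply Lemma 1 to $\mathcal W$. ∎

We call such a replacement a *small modification*. From now on, errors in sections are measured in the graded norm of their two cuts. Sections are stored in one of two forms.

A *dense* section is an array $\hat W$, which stands for the exact unitary matrix $\operatorname{qf}\hat W$. Before each use we evaluate $\operatorname{qf}\hat W$ by Lemma 3. Its accuracy is therefore independent of how $\hat W$ was produced.

A *triangular* section is a product $g_1\cdots g_k$, where the rotation $g_a$ acts on coordinates $a$ and $k+1$ of the section. Its block $\Theta$ is exactly upper triangular.

**Remark 1.** Suppose the two cuts of a section are $p$-graded and $|d_i|\ge1/8$. Their scales differ by at most a factor $8$, so by (P1) an error $\varepsilon$ with upper triangular leading block is also $\varepsilon$ in the graded norm. Multiplying out a triangular section is therefore a small modification. Conversely, a unitary matrix with upper triangular $\Theta$, known with error $\varepsilon$, is converted to triangular form by annihilating the first $k$ entries of its last row with $g_1^H,\dots,g_k^H$. What remains is within $\varepsilon$ of a unitary diagonal matrix, which we absorb in the rotations. This is a small modification too.

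In the next definition, $\mu_0$ is a polynomial in $k$ that is fixed in Section 5.1.

**Definition 4.** A stored cascade is *admissible* if the following hold.

* **(A1)** The cuts carry integer *labels* $\nu_0\ge\dots\ge\nu_n$ with $|\nu_i-h_i|\le3/2$. Section $i$ is triangular if $\nu_{i-1}=\nu_i$. Otherwise it is dense, and its array is within graded distance $1/2$ of it. The cuts with a given label form a *group*.
* **(A2)** At cut $n$ and at each cut next to a dense section, a matrix $\hat H_i$ is stored with $(1-\theta)H_i\preceq\hat H_i\preceq(1+\theta)H_i$, where $\theta=1/(10k)$.
* **(A3)** Each group has one *marked* cut $i$. It satisfies $\frac12TH_*T^H\preceq H_i\preceq2TH_*T^H$ for some $\mu_0$-graded $H_*$ and some upper triangular $T$ with $\|T^{\pm1}\|\le16$.

**Lemma 6.** *Every cut of an admissible cascade is $\mu$-graded, with $\mu=O(k\mu_0^2)$.*

*Proof.* The product of the $\Theta_i$ between two cuts of a group is an upper triangular contraction whose determinant has modulus at least $1/8$. Its inverse has norm at most $8$. Hence the inequalities in (A3) hold at every cut of the group with $\|T^{\pm1}\|\le128$. Use (P1) and (4). ∎

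The algorithm obtains $\hat H$ at a neighbouring cut from $H_{i-1}=\Theta_iH_i\Theta_i^H$, inverting $\Theta_i$ only for triangular sections. In place of $\Lambda_i$ it uses the *computed scale*, formed by the sorted square roots of the diagonal entries of $\hat H_i$. At a $p$-graded cut the two scales agree within a factor $p$, so the corresponding graded norms are interchangeable.

## 4 The Algorithm

### 4.1 Passing a rotation through a cascade

A *change of basis* at cut $i<n$ replaces $W_i$ by $W_i(\Omega\oplus1)$ and $W_{i+1}$ by $(\Omega^H\oplus1)W_{i+1}$, where $\Omega=\operatorname{qf}Z$. For $i=0$ the first replacement is omitted. The matrix $R$ is unchanged, and $H_i$ becomes $\Omega^HH_i\Omega$. We put the two sections in dense form, carry out the products, and update $\hat H_i$. Three choices of $Z$ are used.

* **(B1)** If $\nu_i=\nu_{i+1}$, take $Z=\Theta_{i+1}$. Then $\Theta_{i+1}$ becomes upper triangular, and section $i+1$ is converted to triangular form.
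* **(B2)** If $\nu_i=\nu_{i-1}$, take $Z=\Theta_i^{-1}$. Then $\Theta_i$ becomes upper triangular, and section $i$ is converted to triangular form.
* **(B3)** Let $\alpha$ be the computed scale and $N$ the lower Cholesky factor of $\alpha^{-1}\hat H_i\alpha^{-1}$. Draw a $k\times k$ standard complex Gaussian matrix $\Gamma$, let $L$ be the unit lower triangular factor in its LU factorization, and take $Z=\alpha NL\alpha^{-1}$. Let $\alpha'$ be the computed scale of $\hat H'=\Omega^H\hat H_i\Omega$. Accept if $L$, $\alpha'^{-1}\hat H'\alpha'^{-1}$ and their inverses have computed Frobenius norms at most $\kappa_0$. Otherwise draw again. The polynomial $\kappa_0$ is fixed in Lemma 7.

Choice (B3) uses the principle of the randomized URV factorization [9].

A *pass at cut $i$*, $1\le i<n$, receives a rotation $G_i$. It returns $G_i'$ and updates the cascade so that $RG_i=G_i'R'$ in exact arithmetic. Passes come in *rounds*, in which each cut occurs at most once. In a *forward* round $i+1$ never comes before $i$. In a *backward* round $i$ never comes before $i+1$.

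To *refresh* a group $a,\dots,b$, apply (B3) at $b$, unless $b=n$, and then (B1) at $b-1,\dots,a$. Mark cut $b$ if the current rounds are forward, and cut $a$ if they are backward. When the direction of the rounds changes, all groups are refreshed.

A pass at cut $i$ proceeds as follows.

**Moving the mark.** If $i$ is marked, move the mark to $i-1$ in a forward round and to $i+1$ in a backward round. If that cut is outside the group, refresh the group instead. A group consisting of $i$ alone is simply discarded.

**Fast pass, when $\nu_{i-1}=\nu_{i+1}$.** Both sections are triangular, say $W_i=g_1\cdots g_k$ and $W_{i+1}=f_1\cdots f_k$. Since $g_a$ and $f_b$ commute for $a\ne b$,
$$W_iW_{i+1}G_i=(g_1f_1)\cdots(g_kf_k)G_i.$$
Move the rotation to the left by $k$ turnovers of the form $g_af_aG=G'g_a'f_a'$. Each is the Givens QR factorization of a unitary matrix of order $3$. The label of the cut is kept.

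**Slow pass, when $\nu_{i-1}>\nu_{i+1}$.** Let $\alpha,\beta$ be the computed scales of cuts $i-1$ and $i+1$.

1. Form $Z=W_iW_{i+1}G_i=[V\ x_0\ z]$, of order $k+2$, where $V$ has $k$ columns.
2. Compute $x=\begin{bmatrix}x'\\x''\end{bmatrix}$, $x''\in\mathbb C^2$, by Lemma 4. Choose $G_i'$ with $G_i'^Hx''=\|x''\|e_1$.
3. Apply Lemma 5 to $y=x'/\|x''\|$ and $\alpha$. This gives $W_i'$, with leading block $\Theta_i'$, and a scale $\gamma$.
4. Compute $W'_{i+1}$ by deleting row and column $k+1$ of $W_i'^HG_i'^HZ$. Compute also $(\alpha^{-1}\Theta_i'\gamma)^{-1}(\alpha^{-1}Z_{11}\beta)$, which approximates $\gamma^{-1}\Theta'_{i+1}\beta$. Combine the two by (P3).
5. Compute $\hat H_i$ from $\hat H_{i+1}$. Let $\nu_i$ be the integer in $[\nu_{i+1},\nu_{i-1}]$ nearest to $-\frac12\log_2\det\hat H_i$.
6. Apply (B1) if $\nu_i=\nu_{i+1}$, and (B2) if $\nu_i=\nu_{i-1}$. Otherwise apply (B3) and mark cut $i$, which forms a new group.

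### 4.2 Initialization and bulge chasing

Let $A=U_1\Sigma U_2$, where $\Sigma$ has at most $k$ entries above $1$ and at most $k$ below $1$. Then $A$ is unitarily similar to $URS^{-1}$ with
$$U=U_2U_1,\qquad R=\min(\Sigma,I),\qquad S=\max(\Sigma,I)^{-1}.$$
We keep one cascade for $R$ and one for $JS^HJ$, where $J$ reverses the coordinates. The relation $S^{-1}G_i=G_i'S'^{-1}$ is equivalent to $S^HG_i=G_i'S'^H$. So moving $G_i$ through $S^{-1}$ is a pass at cut $n-i$ of the second cascade.

The cascade of a diagonal matrix $D=\operatorname{diag}(d_j)$, with $0<d_j\le1$ and at most $k$ entries below $1$, is built for $j=n,\dots,1$. We keep $H_j$ diagonal and sorted. If $d_j=1$, take $W_j=I$. Otherwise the first entry of $H_j$ is still $1$. Take a rotation on coordinates $1$ and $k+1$ with both diagonal entries $d_j$, followed by the permutation of $\mathbb C^k$ that sorts $H_{j-1}$. All cuts are then $1$-graded. Round the $h_j$ to nonincreasing labels and refresh every group.

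A rotation at the far left of $URS^{-1}$ can be moved to the far right by a similarity, and then through $S^{-1}$, $R$ and the chains of $U$. We call this a *turn*. The reduction of $U$ to one chain uses turns, as in [3, 6]. We give the order of operations because the cost depends on it.

Suppose $U$ has $q=O(k)$ chains. Append $2q$ trivial descending chains. Take an ascending chain, move it to the far left, and let it make turns. Each turn raises its indices by at least $q$, so it is completely fused after $O(n/q+1)$ turns. Each turn is a backward round for $R$. Removing all ascending chains in this way takes $O(n)$ rounds.

Let $q$ now be the number of remaining descending chains. At stage $j=1,\dots,n-1$, the unitary factor is $Q_1\cdots Q_{j-1}$ times $q$ descending chains starting at index $j$. Move the first rotations of chains $q,q-1,\dots,2$ to the far left, in this order. Those not fused emerge as $G_{j+q-1}\cdots G_{j+1}$. The first rotation of chain $1$ becomes $Q_j$. Let the emerged product make turns until it is fused. The passes occur at cuts
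$$j+q-1,\dots,j+1;\qquad j+2q-1,\dots,j+q+1;\qquad\dots$$
Cuts $j+q,j+2q,\dots$ are skipped, so the whole stage is one backward round.

After $O(n)$ rounds and $O(n^2k)$ further turnovers we have the Hessenberg matrix $QRS^{-1}$, with $Q=Q_1\cdots Q_{n-1}$.

A QR step is now the usual chase [2]. The shift and the first column of the active block determine a rotation, which is applied as a similarity. Its left copy is fused into $Q$, and its right copy makes turns until it is fused at the bottom of the block. In exact arithmetic this is Francis's implicit single shift step. It is one forward round for $R$. For the second cascade all directions are reversed.

### 4.3 Computational cost

A fast pass costs $O(k)$. A slow pass or a change of basis costs $O(k^3)$ in expectation, since by Lemma 7 below (B3) needs $O(1)$ trials on average.

**Theorem 2.** *Let a cascade be initialized with $D$, and put $\ell=-\log_2\det D$ and $m=\min\{\ell+1,n\}$. In $r$ rounds with at most one change of direction there are $O(m(n+r))$ slow passes and changes of basis.*

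*Proof.* Refreshing all groups takes $O(n)$ changes of basis. By symmetry it suffices to consider forward rounds. The labels $\nu_0,\nu_n$ never change, and $\nu_0-\nu_n\le\ell+3$.

For each integer $t$ with $\nu_n<t\le\nu_0$, say that *boundary $t$* lies in the section $j$ for which $\nu_{j-1}\ge t>\nu_j$. A pass at $i$ is slow exactly when it meets a boundary in section $i$ or $i+1$. Afterwards that boundary again lies in one of these two sections. If it lies in section $i$, it is not met again in this round. If it lies in section $i+1$, it can next be met only by the pass at $i+1$.

It follows that within a round every meeting, except possibly the first and the last, increases the position of the boundary by one. The position decreases at most once per round, and then by one. So there are at most $n+r$ increases in all, and at most $n+3r$ meetings. The number of slow passes is thus at most $(\ell+3)(n+3r)$. It is also at most $nr$.

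A mark moves at most once per round. At most $O(m)$ groups exist at the start of a round, and only slow passes create new ones. Hence there are $O(m(n+r))$ moves.

When a pass causes a refresh, the mark has travelled from the top of its group to the bottom. Every other cut of the group has either been left by the mark or joined the group in a slow pass, since the group was created or last refreshed. The group has at least two cuts. So the total size of these refreshed groups is at most twice the number of moves and slow passes. ∎

### 4.4 Deflation

Entry $(i+1,i)$ of $QRS^{-1}$ is $q_{i+1,i}\,r_{ii}/s_{ii}$. When $|q_{i+1,i}|\le u$, we replace $Q_i$ by a unitary diagonal matrix at distance $O(u)$. When all the $Q_i$ are diagonal, we return the numbers $q_{ii}r_{ii}/s_{ii}$.

The diagonal entries of an admissible cascade are computed with relative error $\varepsilon$. For a triangular section this holds because $|d_i|\ge1/8$. For a dense section with computed scales $\alpha,\beta$ we use
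$$d_i=\det W_i\;\overline{\det\Theta_i},\qquad\det\Theta_i=\det(\alpha^{-1}\Theta_i\beta)\,\frac{\det\alpha}{\det\beta},$$
where $\|(\alpha^{-1}\Theta_i\beta)^{\pm1}\|\le p$.

## 5 Backward error analysis

### 5.1 Backward stability of the representation

**Lemma 7.** *Suppose a cut and its neighbours are $p$-graded and their labels satisfy $|\nu_i-h_i|\le3/2$. Then each of (B1)–(B3) is an exact change of basis combined with $O(1)$ small modifications. There is a polynomial $\kappa_0(k)$, independent of $p$, such that each trial in (B3) is accepted with probability at least $3/4$. After acceptance the cut is $2\kappa_0$-graded.*

*Proof.* In every case $\|Z^{\pm1}\|_{\alpha,\alpha}\le p$. For (B1) and (B2) this follows from the grading of the cuts and from $|d|\ge1/8$ for the section concerned. For (B3) it follows from the test on $L$ and from (P1). By Lemma 3, both $\Omega$ and $\Omega^H$ are bounded by $p$ and computed with error $\varepsilon$ in $\|\cdot\|_{\alpha,\alpha}$. So the cut remains $p$-graded, and by (P2) the new sections have graded error $\varepsilon$. Lemma 3 and Remark 1 cover their storage.

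For (B3), take a singular value decomposition $\alpha N=Z_1\Lambda Z_2^H$. It is determined before $\Gamma$ is drawn, so $\Gamma'=Z_2^H\Gamma$ is also standard Gaussian. The smallest singular value of a $j\times j$ standard complex Gaussian matrix is at most $t$ with probability at most $jt^2$ [12]. Use this bound with $t=1/(4k)$, together with Markov's inequality for $\|\Gamma\|_F^2$. With probability at least $3/4$, we have $\|\Gamma\|\le4k$ and all leading principal submatrices of $\Gamma$ and $\Gamma'$ have inverses of norm at most $4k$. On this event the unit lower triangular factors $L,L'$ of $\Gamma,\Gamma'$, and their inverses, have norm $O(k^3)$. Moreover, $L$ is computed with error $\varepsilon$.

Put $Y=\Lambda L'\Lambda^{-1}$. Both $Z$ and $Z_1Y$ equal $\alpha N\Gamma$ times an upper triangular matrix. Hence $\Omega=Z_1(\operatorname{qf}Y)\Phi$ with $\Phi$ unitary diagonal, and
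$$\Omega^H\hat H_i\Omega=\Lambda CC^H\Lambda,\qquad C=\Phi^H\Lambda^{-1}(\operatorname{qf}Y)^H\Lambda.$$
By (P1) and Lemma 3 applied to $Y$, the norms $\|C^{\pm1}\|$ are bounded by a polynomial in $k$ that does not involve $p$. So the tests succeed for a suitable $\kappa_0$, with room for errors $\varepsilon$. Conversely, acceptance and (4) show that the cut is $2\kappa_0$-graded. ∎

**Lemma 8.** *Suppose cuts $i-1,i,i+1$ are $p$-graded and (A1) holds. A fast pass, and steps 1–4 of a slow pass, give*
$$G_i'R'=(I+E)RG_i(I+F),\qquad\|E\|,\|F\|\le\varepsilon.$$
*The new cut $i$ is $p$-graded, and every other $M_j$ changes by a right factor $I+O(\varepsilon)$.*

*Proof.* In a fast pass, $G_i'W_i'W_{i+1}'G_i^H$ is within $O(ku)$ of $W_iW_{i+1}$. Both have upper triangular leading blocks, and $\Lambda_{i-1},\Lambda_{i+1}$ differ by at most a factor $8$. By (P1) this is a small modification. The new cut is linked to cut $i+1$ by a well conditioned triangular $\Theta'_{i+1}$, so it is $p$-graded.

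In a slow pass, (P2) shows that $Z$ is computed with error $\varepsilon$ in $\|\cdot\|_{\alpha,\beta}$. With $\tilde V$ from Lemma 4, put
$$\tilde Z=\operatorname{qf}[\tilde V\ x\ z].$$
Lemma 3 gives $\|\tilde Z-Z\|_{\alpha,\beta}\le\varepsilon$. So replacing $W_iW_{i+1}$ by $\tilde ZG_i^H$ is a small modification. Since $\tilde V^Hx=0$, column $k+1$ of $\tilde Z$ is exactly $x/\|x\|$. The block $\tilde Z_{11}$ is nonsingular, because $\alpha^{-1}Z_{11}\beta$ has an inverse of norm at most $p$. Orthogonality of the columns of $\tilde Z$ then forces $x''\ne0$.

Let $G_i'$ and $W_i'$ be the exact matrices defined by $x$ in steps 2 and 3. The unitary matrix $W_i'^HG_i'^H\tilde Z$ fixes $e_{k+1}$, so it is a section $W'_{i+1}$. Thus
$$\tilde Z=G_i'W_i'W_{i+1}',\qquad\tilde Z_{11}=\Theta_i'\Theta_{i+1}'.$$
At the new cut,
$$\gamma^{-1}M_i=(\alpha^{-1}\Theta_i'\gamma)^{-1}\alpha^{-1}M_{i-1}.$$
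By Lemma 5 and (4), this cut is $p$-graded and $\gamma$ is within a factor $p$ of $\Lambda_i$.

The computed $W_i'$ has entrywise relative error $\varepsilon$, hence graded error $\varepsilon$. Both formulas in step 4 are exact with $\tilde Z$ in place of $Z$, and both are well conditioned. By (P3), the computed $W_{i+1}'$ has error $\varepsilon$ in $\|\cdot\|_{\gamma,\beta}$. Storing the two arrays therefore amounts to two more small modifications. The error $O(u)$ in the returned rotation is absorbed in $E$. Theorem 1 completes the proof. ∎

**Theorem 3.** *Initialize a cascade with $D$ and perform $r$ rounds with at most one change of direction. There is a constant $c$ such that, if $\eta=ck^cn(n+r)u\le1$, the cascade is admissible between passes and finally represents*
$$R=Z_{\rm out}^H(I+E)D(I+F)Z_{\rm in},\qquad\|E\|,\|F\|\le\eta.$$
*Here $Z_{\rm in}$ and $Z_{\rm out}$ are the products of the rotations received and returned.*

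*Proof.* We argue by induction over the operations. While the cascade is admissible, Lemma 6 gives the same $\mu$ at every cut. So Lemmas 7 and 8 apply with polynomial bounds that do not grow with time.

Uniform bounds also hold within a refresh, including the initial ones. Cut $b$ becomes $2\kappa_0$-graded, and cuts not yet treated keep their grading. Each treated cut is linked to $b$ by a triangular contraction whose inverse has norm at most $8$. By (P1) and (4) it is $\mu_0$-graded for some $\mu_0=O(k\kappa_0^2)$. This fixes $\mu_0$. There is no circularity, since $\kappa_0$ does not depend on $\mu$.

By Theorem 2 there are $O(n(n+r))$ passes and changes of basis. Apart from its intended effect at one cut, each multiplies the $M_j$ on the right by $I+O(\varepsilon)$. Each adds at most $\varepsilon$ to the relative errors of the $\hat H_j$, because exact congruences preserve those errors and (P2) bounds the rounding. For $c$ large, the accumulated relative errors stay below $\theta$, which gives (A2). They also change the $h_j$ by at most $1/4$ in total.

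For (A1), a label obtained by rounding is within $1$ of $h_i$. Since $h_{i+1}\le h_i\le h_{i-1}$, a label that is kept in a fast pass, or restricted to $[\nu_{i+1},\nu_{i-1}]$ in a slow one, has error at most the maximum of $1$ and the errors of its neighbours. All label errors therefore stay below $5/4$. Step 6 restores the required form of the sections, and every dense array is created within $\varepsilon$ of its section.

For (A3), let $H_*$ be the matrix $H$ at the marked cut when the group was created or last refreshed. It is $\mu_0$-graded. The mark always leaves a cut before a pass changes it. In forward rounds each move multiplies $T$ on the left by a triangular contraction $\Theta_i$. So $T$ is a triangular contraction. The mark keeps its label, so $-\log_2|\det T|\le3+1/4$, and hence $\|T^{-1}\|\le16$. In backward rounds the same argument applies to $T^{-1}$. The factor $2$ in (A3) absorbs the accumulated errors.

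Finally, collect the factors $I+O(\varepsilon)$ from Theorem 1 and Lemma 8. Moving them past rotations preserves their norms. ∎

### 5.2 Backward stability of the QR iteration

By [8, Theorem 3], a matrix is unitary plus rank at most $k$ if and only if at most $k$ of its singular values exceed $1$ and at most $k$ are less than $1$. This is the hypothesis on $\Sigma$ in our main theorem.

**Theorem 4.** *Let $A=U_1\Sigma U_2$, where $U_1,U_2$ are given as products of $O(k)$ chains. Let $\Sigma=\operatorname{diag}(\sigma_j)$ be positive, with at most $k$ entries above $1$ and at most $k$ below $1$. Put*
$$m=\min\Big\{n,\ 1+\sum_j|\log_2\sigma_j|\Big\}.$$
*Run the algorithm of Section 4 for at most $s$ QR steps with arbitrary shifts. There is a constant $c$ such that the following hold whenever $\delta=ck^cn(n+s)u\le1$.*

1. *The expected number of operations, apart from the choice of shifts, is $O((n+s)(nk+mk^3))$.*
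2. *For every outcome of the random choices, the represented Hessenberg matrix is exactly unitary plus rank at most $k$, and*
$$QRS^{-1}=P^H(I+E)A(I+F)P,\qquad P\text{ unitary},\quad\|E\|,\|F\|\le\delta.$$
3. *If all rotations of $Q$ have been deflated, the returned numbers are exactly the eigenvalues of $(I+E')A$ for some $E'$ with $\|E'\|\le\delta$.*

*Proof.* There are $O(n+s)$ rounds, with one change of direction. Fast passes and turnovers in the unitary factor cost $O(nk)$ per round. Theorem 2 bounds the remaining work, which proves part 1.

Put $D_1=\min(\Sigma,I)$ and $D_2=\max(\Sigma,I)$. Let $P_0$ be the product of the similarity rotations. Let $Z_2$ be the product of the rotations leaving $S^{-1}$, and $Z_1$ the product of those leaving $R$. Theorem 3 for the two cascades, and the $O(u)$ errors of turnovers, fusions and deflations, give
$$\begin{aligned}
Q&=P_0^H(I+E_0)UZ_1,\\
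R&=Z_1^H(I+E_1)D_1(I+F_1)Z_2,\\
S^{-1}&=Z_2^H(I+E_2)D_2(I+F_2)P_0.
\end{aligned}$$
All five errors are at most $n(n+s)\varepsilon$. In the product, $Z_1$ and $Z_2$ cancel. The factor $(I+F_1)(I+E_2)$ remains between $D_1$ and $D_2$. Sorting $\Sigma$ sorts both $D_1$ and $D_2$, so Lemma 2, with at most $2k+1$ blocks, moves this factor to the outside. Since $D_1D_2=\Sigma$ and $U\Sigma=U_2AU_2^H$, the formula in part 2 follows.

The matrix $S^{-1}$ is isometric on a subspace of codimension at most $k$, and $QR$ is a contraction. So $QRS^{-1}$ has at most $k$ singular values above $1$. The same argument applies to its inverse, and [8, Theorem 3] completes part 2.

After complete deflation $QRS^{-1}$ is triangular. By Section 4.4 the returned numbers are the eigenvalues of $(I+\Delta)QRS^{-1}$, with $\Delta$ diagonal and $\|\Delta\|\le\varepsilon$. This matrix is similar to $(I+F)(I+P\Delta P^H)(I+E)A$. Enlarging $c$ gives part 3. ∎

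Multiplicative errors are the usual route to relative accuracy [10, 13]. The argument of Eisenstat and Ipsen [13] gives the following consequence.

**Corollary 1.** *In part 3 of Theorem 4, suppose that $A=V\operatorname{diag}(\lambda_j)V^{-1}$. Then every returned number $\hat\lambda$ satisfies*
$$\min_j\frac{|\hat\lambda-\lambda_j|}{|\lambda_j|}\le\|V\|\,\|V^{-1}\|\,\delta.$$

*Proof.* If $(I+E')Ax=\hat\lambda x$ with $x\ne0$, then $y=Ax$ satisfies $(\hat\lambda A^{-1}-I)y=E'y$. So $\hat\lambda A^{-1}-I$ has a singular value at most $\delta$. Diagonalizing this matrix by $V$ gives the bound. ∎

Theorem 4 takes the singular values as data. For input in additive form we do not compute them, and we obtain a backward error in the given summands. The next theorem covers the factored matrices $LQR+(LT)(R^HZ)^H$ of [5], and it allows $A$ to be singular.

**Theorem 5.** *Let $A=U+XY^H$, where $U$ is given as a product of $O(k)$ chains, $X,Y\in\mathbb C^{n\times k}$ are given to working precision, and $Y^HY=I$. Put $m=\min\{n,\ k\log_2(2+\|X\|_F)\}$, and let $\delta\le1$ be as in (2). The Hessenberg reduction and $s$ QR steps can be performed in $O((n+s)(nk+mk^3))$ expected operations. If all rotations have then been deflated, the returned numbers are exactly the eigenvalues of $\tilde U+\tilde X\tilde Y^H$, where*
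$$\|\tilde U-U\|\le\delta,\qquad\|\tilde X-X\|\le\delta\|X\|,\qquad\|\tilde Y-Y\|\le\delta.$$

*Proof.* Let $k'=\min\{2k,n\}$, and let $Y_0$ consist of the first $k$ columns of $I_n$. Two Givens QR factorizations give a product $V$ of $2k$ chains such that $V^HY=Y_0$ and $X_0=V^HU^HX$ vanishes below row $k'$. These relations are exact after relative perturbations $n\varepsilon$ of $X$ and $Y$. Then
$$V^HAV=U'(I+X_0Y_0^H),\qquad U'=V^HUV.$$
Put $\sigma=\max\{1,\|X\|_F\}$ and $D=4\sigma I_k\oplus4I_{k'-k}\oplus I_{n-k'}$. We have
$$I+X_0Y_0^H=(B\oplus I)D,$$
where $B$ has order $k'$ and $\|B\|\le3/4$. Compute a Givens QR factorization $B=Q_0R_0$ with backward error $\varepsilon$, and append the chains of $Q_0$ to $U'$.

We next construct a cascade for $R_0\oplus I$, with $k'$ in place of $k$. If $C$ is the upper Cholesky factor of $I-R_0^HR_0$, then $\begin{bmatrix}C\\R_0\end{bmatrix}$ has orthonormal columns. For $j=1,\dots,k'$, annihilate the upper block of column $j$ by $k'$ rotations with row $j$ of the lower block. This is a Givens QR factorization of a matrix with orthonormal columns. Its rotations therefore form triangular sections representing $R_0$ with error $\varepsilon$. The remaining sections are identities.

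Run the algorithm of Section 4 with $R=R_0\oplus I$ and $S=D^{-1}$. For $R$ use only fast passes, without labels. They change the unitary cascade, and hence $R$, by $O(ku)$ in norm. For $S$ use the full procedure. Since $\log_2\det D\le k\log_2\sigma+4k$, Theorem 2 gives the stated cost.

Collect the errors as in Theorem 4. The absolute errors in reading the diagonal of $R$ count as perturbations of $R$, and the other errors in the returned numbers are relative. The returned numbers are thus the eigenvalues of
$$\big(U'(B\oplus I)+\Delta\big)D(I+F),\qquad\|\Delta\|,\|F\|\le n(n+s)\varepsilon.$$
Write $D=D_0+4(\sigma-1)Y_0Y_0^H$, where $\|D_0\|=4$. The last matrix equals
$$(U'+\Delta D_0)(I+F)+\big(U'X_0+4(\sigma-1)\Delta Y_0\big)\big((I+F)^HY_0\big)^H.$$
Since $\sigma-1=O(\sqrt k\,\|X\|)$, transforming back by $V$ gives the three bounds. ∎

## 6 Conclusions

For unitary plus rank $k$ matrices given by their singular values and $O(k)$ chains, the QR iteration can be carried out in working precision with a multiplicative backward error independent of the singular values. For input in additive form, the same method gives separate backward errors in the unitary part and in the two low rank factors. The price is an additional $O(mk^3)$ expected amortized operations per step.

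It remains open whether this term can be removed when $k$ is large compared with $n$, and whether (B3) has an equally cheap deterministic replacement. We have not optimized the power of $k$ in (2), and the method has not been tested numerically.
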